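# A short convergence proof for the Coleman–Liu interior Newton method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coleman and Liu gave two interior Newton algorithms for nonconvex quadratic programming. We analyze both by one short elementary argument, under the original assumptions of a compact level set, primal nondegeneracy and strict complementarity. The strictly feasible iterates converge to a point satisfying the second-order sufficient conditions. If some bound is active there, the rate is Q-quadratic, which improves the published 2-step quadratic rate. If no bound is active and the iteration does not terminate, the published rate is false: the step length is capped at a number larger than one, and convergence is not superlinear. With the cap set to one, the rate is Q-quadratic in both cases.

**Key words.** nonconvex quadratic programming – interior method – affine scaling – trust region – quadratic convergence

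## 1. Introduction

Our subject is the local solution of

$$\min\ q(x)=\tfrac12x^THx+c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ and the symmetric matrix $H$ may be indefinite.

Affine-scaling methods for (1) originate with Dikin [8]; for the nonconvex case see [2], [14] and [15]. Coleman and Li [3], [4] obtained quadratic convergence for bound constraints by combining affine scaling with Newton's method, and [9] and [10] give local analyses of variants that do not require strict complementarity. Quadratically convergent methods for linear inequality constraints appear in [1] and [5].

The closest work is that of Coleman and Liu [7], whose algorithms we study; Liu [11] treats nonlinear objectives. The main theorem of [7] (Theorems 4 and 9 for the basic algorithm, Theorem 12 for the modified one) makes two assertions under assumptions (A1)–(A3) of Sect. 3. The iterates converge to a point satisfying the second-order necessary conditions, and the rate is 2-step quadratic if that point is a strong local minimizer. The analysis in [7] has eighteen lemmas, three of which are proved in a separate report [6].

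We give a proof in five lemmas that covers both algorithms. Its only tool from optimization theory is the first-order multiplier rule. Under (A1)–(A3), it shows that the limit is always a strong local minimizer (Theorem 1), and that the rate is Q-quadratic when some bound is active at the limit (Theorem 2). This last restriction is absent from [7], but it is necessary: for the parameters of [7], the asserted rate fails for every infinite sequence of iterates with an interior limit (Theorem 3). Thus we prove the theorem of [7] in every case in which it is true.

The saving comes mainly from the order of the argument. In [7], convergence of the sequence comes first and curvature comes last. We begin by showing that every limit point has positive curvature on its face. This forces the steps to zero and leaves only finitely many limit points. For the rate, we estimate the error of the Newton step directly. Null-space bases, the second-order theory of trust-region subproblems and quasi-Newton convergence theorems are not needed.

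Several ingredients are taken from [7]: the use of the gradient step to obtain complementarity, identity (14) below, the sign argument in Theorem 1, and the step-length estimate in Theorem 2. Our Lemma 1 is a close relative of [7, Lemma 2]. The passage from vanishing steps to convergence is the classical argument of Ostrowski [13].

Sect. 2 recalls the algorithms. Global convergence is proved in Sect. 3 and the rate in Sect. 4. Sect. 5 treats interior limits, and Sect. 6 contains final remarks.

We usually omit the iteration superscript $k$. The matrices $X,V,G,\tilde X$ are diagonal, with diagonals $x,v,g,\tilde x$. Absolute values and inequalities between vectors are componentwise, and norms are Euclidean. The constants $C$, and those in $O(\cdot)$, do not depend on $k$. A feasible point is *interior* if $x>0$.

## 2. The algorithms

For feasible $x$, put

$$\mathcal A(x)=\{i:x_i=0\},\qquad \mathcal N(x)=\{p:Ap=0,\ p_i=0\text{ for }i\in\mathcal A(x)\}.$$

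We call $x$ *complementary* if $Xg=0$ for some vector of the form $g=Hx+c+A^Tw$. The second-order necessary conditions require in addition that

$$g_i\ge0\quad(i\in\mathcal A(x)),\qquad p^THp\ge0\quad(0\ne p\in\mathcal N(x)). \tag{2}$$

If these inequalities are strict, $x$ is a *strong local minimizer*.

### 2.1. Search directions

At an interior iterate $x$, choose a scaling vector $v$ with $v_i\in\{x_i,1\}$ as described in Sect. 2.3, and a radius $\delta\in[\delta_l,\delta_u]$, where $\delta_l>0$. Set

$$w=-(AVA^T)^{-1}AV(Hx+c),\qquad g=Hx+c+A^Tw,\qquad\text{so that}\quad AVg=0. \tag{3}$$

The model and the trust region are

$$\psi(p)=g^Tp+\tfrac12p^T(H+V^{-1}|G|)p,\qquad \mathcal T=\{p:Ap=0,\ \|V^{-1/2}p\|\le\delta\}. \tag{4}$$

Let $d$ be any minimizer of $\psi$ on $\mathcal T$, and let $e$ minimize $\psi$ over the multiples of $Vg$ in $\mathcal T$. These are the vectors $\Delta x_{tr}$ and $\Delta x_g$ of [7]. Since $\psi(e)\le\psi(-e)$,

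$$e=-\mu Vg\quad\text{for some }\mu\ge0. \tag{5}$$

### 2.2. Step lengths

Let $\tilde x_i=x_i$ if $g_i\ge0$ and $\tilde x_i=-1$ otherwise, and define

$$\theta=\frac{\|\tilde Xg\|+|\psi(d)|}{1+\|\tilde Xg\|+|\psi(d)|}. \tag{6}$$

If $\theta=0$, then $g=0$ and $\psi\ge0$ on $\mathcal T$. The second-order necessary conditions then hold and the iteration stops. Otherwise, let $\beta(p)=\sup\{t:x+tp\ge0\}\in(0,\infty]$, and put

$$\begin{aligned}\alpha_d&=\min(\tau_\alpha,\rho_d\,\beta(d)),&\rho_d&=\max(\tau_\rho,1-\theta^k),\\ \alpha_e&=\min(\tau_\alpha,\rho_e\,\beta(e)),&\rho_e&=\max(\tau_\rho,1-\theta^{k-1}).\end{aligned} \tag{7}$$

Here $\tau_\rho\in(0,1)$ and $\tau_\alpha\in[1,2)$. The range in [7] is $\tau_\alpha\in(1,2)$.

The analysis in [7] presupposes interior iterates, although its initial value $\rho_e^0=1$ can put $x^1$ on the boundary. We allow any $\rho_e^0\in[\tau_\rho,1]$ for which $x^1$ is interior, which is automatic if $\rho_e^0<1$. All later iterates are interior because $\rho_d,\rho_e<1$.

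### 2.3. The iteration

Fix $\gamma\in(0,1)$ and an interior point $x^0$. Both algorithms set $x^{k+1}=x^k+s$, where

$$s=\begin{cases}\alpha_dd&\text{if }\psi(\alpha_dd)\le\gamma\,\psi(\alpha_ee),\\ \alpha_ee&\text{otherwise.}\end{cases} \tag{8}$$

**Algorithm Interior-Newton** always takes $v=x$.

**Algorithm Interior-Newton₂** may, for $k\ge1$, first try another scaling. With $\hat g=Hx^k+c+A^Tw^{k-1}$, it puts $v_i=x_i$ if $\hat g_i\ge0$ and $v_i=1$ otherwise. It keeps this scaling only if

$$\psi(\alpha_ee)\le\min\left(\tau_1,\ \frac{\tau_2\|V\hat g\|}{1+\|V\hat g\|}\right)\psi(e), \tag{9}$$

where $\tau_1,\tau_2\in(0,1)$. In all other cases it takes $v=x$.

All we shall use about the scaling is that $v_i\in\{x_i,1\}$ and that, in each iteration, either $v=x$ or (9) holds.

## 3. Global convergence

The assumptions are those of [7], and they remain in force for the rest of the paper.

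**(A1)** The set $\mathcal L$ of feasible points with $q(x)\le q(x^0)$ is compact.

**(A2)** The matrix $AXA^T$ is invertible at each $x\in\mathcal L$.

**(A3)** If $x$ is feasible, $g=Hx+c+A^Tw$ and $Xg=0$, then $g_i\ne0$ for all $i\in\mathcal A(x)$.

We first observe that (A3) excludes directions of zero curvature.

**Lemma 1.** *If $x$ is complementary and $H$ is positive semidefinite on $\mathcal N(x)$, then $H$ is positive definite on $\mathcal N(x)$.*

*Proof.* Let $w$ be a multiplier for $x$, and suppose that $p^THp=0$ with $0\ne p\in\mathcal N(x)$. By semidefiniteness, $Hp$ is orthogonal to $\mathcal N(x)$. Hence $Hp+A^Tu$ vanishes outside $\mathcal A(x)$ for some $u$. For every $t$, the vector $H(x+tp)+c+A^T(w+tu)$ then vanishes outside $\mathcal A(x)$, while $x+tp$ vanishes on $\mathcal A(x)$. Replace $p$ by $-p$ if necessary, and increase $t$ from zero until a further component of $x+tp$ becomes zero. The resulting feasible point violates (A3). □

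In particular, if the iteration stops, it does so at a strong local minimizer. From now on we assume that it is infinite.

**Lemma 2.** *The iterates lie in $\mathcal L$, the values $q(x^k)$ converge, $\psi(s)\le0$, and $\psi(\alpha_ee)\to0$. Moreover, let $p$ stand for $d$ or for $e$. If $|p|\le Cx$ along a subsequence, then $\psi(p)\to0$ along that subsequence.*

*Proof.* Write $\psi(tp)=a_1t+a_2t^2$. On $[-1,1]$ this function is smallest at $t=1$, so $a_1\le0$ and $a_1+2a_2\le0$. Now

$$\psi(tp)-t^2\psi(p)=t(1-t)a_1,\qquad \psi(tp)-t(2-t)\psi(p)=t(t-1)(a_1+2a_2).$$

Using the first identity for $t\le1$ and the second for $t\ge1$, we get

$$\psi(tp)\le t\min(t,2-t)\,\psi(p)\le0\qquad(0\le t\le2). \tag{10}$$

By (4), (8) and $As=0$,

$$q(x+s)-q(x)=g^Ts+\tfrac12s^THs\le\psi(s)\le\gamma\min\{\psi(\alpha_dd),\psi(\alpha_ee)\}\le0. \tag{11}$$

So the iterates stay in $\mathcal L$, the values $q(x^k)$ converge by (A1), and both terms in the minimum tend to zero. If $|p|\le Cx$, then $\beta(p)\ge1/C$. The step length for $p$ then stays in a compact subinterval of $(0,2)$, and (10) gives $\psi(p)\to0$. □

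By (A1), $v$ is bounded and $x\le Cv$. Hence $AVA^T-C^{-1}AXA^T$ is positive semidefinite, and (A1) and (A2) show that

$$(AVA^T)^{-1},\ w,\ g\ \text{ and the sets }\mathcal T\text{ are bounded uniformly in }k. \tag{12}$$

For a limit point $x^*$ of the iterates, write $\mathcal A=\mathcal A(x^*)$, let $\mathcal F$ be the complementary index set, and put

$$w^*=-(AX^*A^T)^{-1}AX^*(Hx^*+c),\qquad g^*=Hx^*+c+A^Tw^*.$$

**Lemma 3.** *Let $x\to x^*$ along a subsequence. Along it, $w\to w^*$, $g\to g^*$, and*

$$\begin{aligned}&g_i^*\ne0\ \text{ and }\ v_i=x_i\text{ for large }k&&(i\in\mathcal A),\\ &g_i^*=0\ \text{ and }\ v_i\text{ is bounded away from zero}&&(i\in\mathcal F).\end{aligned} \tag{13}$$

*Proof.* We claim that $g^TVg\to0$. Suppose instead that $g^TVg\ge\eta>0$ along some subsequence. By (12), for all sufficiently small $t>0$, independently of $k$, we have $-tVg\in\mathcal T$ and $\psi(-tVg)\le-t\eta+Ct^2$. Thus $\psi(e)$ is bounded away from zero. After passing to a further subsequence, one of two cases holds throughout.

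- If $v=x$, then (5) and $\mu^2\eta\le\delta_u^2$ give $|e|\le Cx$.
- If (9) holds, then $AVg=0$ gives $\eta\le g^TVg=g^TV\hat g\le C\|V\hat g\|$. By (9), $\psi(\alpha_ee)$ is bounded away from zero.

Each case contradicts Lemma 2, which proves the claim.

It follows that $Vg\to0$ and $Xg\to0$. The identity $AXg=AX(Hx+c)+AXA^Tw$ and (A2) now give $w\to w^*$ along the given subsequence. Hence $g\to g^*$ and $X^*g^*=0$. For $i\in\mathcal A$, (A3) gives $g_i^*\ne0$, so $v_i\to0$ and eventually $v_i=x_i$. For $i\in\mathcal F$, we have $g_i^*=0$ and $v_i\ge\min(1,x_i)$. □

We turn to the direction $d$. Since $p=0$ satisfies the norm constraint in (4) strictly, the multiplier rule [12] applies. It provides $u\in\mathbb R^m$ and $\lambda\ge0$, with $\lambda=0$ if $\|V^{-1/2}d\|<\delta$, such that

$$(|G|+\lambda I)\,d=-V(g+r),\qquad r:=Hd+A^Tu. \tag{14}$$

Multiplying by $A$ eliminates both $\lambda d$ and $Vg$, and leaves $AVA^Tu=-A(|G|+VH)d$. By (12),

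$$\|r\|\le C\|d\|. \tag{15}$$

**Lemma 4.** *Let $x\to x^*$ along a subsequence. Then $|d|\le Cx$ along it, and $H$ is positive definite on $\mathcal N(x^*)$.*

*Proof.* For $i\in\mathcal A$ and large $k$, (12)–(15) give $|d_i|\le x_i|g_i+r_i|/|g_i|\le Cx_i$. For $i\in\mathcal F$, the bound holds because $d$ is bounded and $x_i\to x_i^*>0$. So $|d|\le Cx$, and $\psi(d)\to0$ by Lemma 2.

Fix $p\in\mathcal N(x^*)$. It is supported in $\mathcal F$, so by (13) we may rescale it to lie in $\mathcal T$ for all $k$ in the subsequence. Since $g_i\to0$ on $\mathcal F$,

$$\tfrac12p^THp=\lim\psi(p)\ge\lim\psi(d)=0.$$

The point $x^*$ is complementary by (13), so Lemma 1 applies. □

**Theorem 1.** *Under (A1)–(A3), the iterates of either algorithm converge to a strong local minimizer $x^*$ of (1). In particular, $x^*$ satisfies the second-order necessary conditions. Moreover, $d\to0$.*

*Proof.* Let $p$ stand for $d$ or for $s$. In both cases $Ap=0$, $\|V^{-1/2}p\|\le2\delta_u$ and $\psi(p)\le0$. Consider any limit point $(x^*,p^*)$ of the bounded sequence $(x,p)$, and a subsequence converging to it. For $i\in\mathcal A$, (13) gives $|p_i|\le2\delta_u\sqrt{v_i}\to0$. Thus $p^*\in\mathcal N(x^*)$ and $g^{*T}p^*=0$. Passing to the limit in

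$$g^Tp+\tfrac12p^THp\le\psi(p)\le0$$

gives $p^{*T}Hp^*\le0$, so $p^*=0$ by Lemma 4. Therefore $d\to0$ and $s\to0$.

If two limit points $x^*$ and $x'$ have the same active set, then $x'-x^*\in\mathcal N(x^*)$, and

$$0=q(x')-q(x^*)=\tfrac12(x'-x^*)^TH(x'-x^*).$$

Hence $x'=x^*$, and there are only finitely many limit points. Surround them by disjoint closed balls. The iterates eventually lie in the union of these balls and, as $s\to0$, eventually remain in one of them. So the whole sequence converges to a point $x^*$.

Finally, suppose that $g_i^*<0$ for some $i\in\mathcal A$. Since $r\to0$ by (15), equations (14) and (5) give $d_i>0$ and $e_i\ge0$ for large $k$. The positive numbers $x_i^k$ are then eventually nondecreasing, contrary to $x_i^*=0$. By (13), $g_i^*>0$ on $\mathcal A$, and Lemma 4 supplies the curvature condition. □

## 4. Quadratic convergence

Lemmas 3 and 4 now apply to the whole sequence. Write $\varepsilon=\varepsilon_k=\|x^k-x^*\|$, and take $k$ large throughout.

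**Lemma 5.** *The direction $d$ minimizes $\psi$ on the null space of $A$, and*

$$w-w^*=O(\varepsilon),\qquad g-g^*=O(\varepsilon),\qquad d=O(\varepsilon),\qquad x+d-x^*=O(\varepsilon^2).$$

*Proof.* We have

$$g=g^*+H(x-x^*)+A^T(w-w^*), \tag{16}$$

and $Vg^*=(X-X^*)g^*=O(\varepsilon)$ by (13). Multiplying (16) by $AV$ and using (3) and (12) gives the first two estimates.

Since $|d|\le Cv$ and $d\to0$, we have $\|V^{-1/2}d\|^2\le C\sum_i|d_i|\to0$. The norm constraint is therefore inactive and $\lambda=0$. As a local minimizer of a quadratic on a subspace, $d$ is a global minimizer there.

Put $y=x+d-x^*$ and $z=w+u-w^*$, so that $Ay=0$ and $g+r=g^*+Hy+A^Tz$. Recall that $g_i^*>0$ on $\mathcal A$. By (13)–(15),

$$\begin{aligned}y_i=x_i+d_i&=-x_ir_i/g_i=O(\varepsilon\|d\|)&&(i\in\mathcal A),\\ (Hy+A^Tz)_i&=-|g_i|d_i/v_i=O(\varepsilon\|d\|)&&(i\in\mathcal F).\end{aligned} \tag{17}$$

The fixed linear map $(y,z)\mapsto\big(Ay,\ y_{\mathcal A},\ (Hy+A^Tz)_{\mathcal F}\big)$ is injective. Indeed, a pair in its kernel has $y\in\mathcal N(x^*)$ and $y^THy=y^T(Hy+A^Tz)=0$, so $y=0$. Then $X^*A^Tz=0$, so $z=0$ by (A2).

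Consequently $y=O(\varepsilon\|d\|)$. As $d\to0$, this gives $\|d\|\le\varepsilon+\|y\|=O(\varepsilon)$, and hence $y=O(\varepsilon^2)$. □

**Theorem 2.** *Assume (A1)–(A3), and suppose that $\mathcal A(x^*)\ne\emptyset$ or $\tau_\alpha=1$. Then, for either algorithm,*

$$\|x^{k+1}-x^*\|+\|w^{k+1}-w^*\|=O(\|x^k-x^*\|^2). \tag{18}$$

*Proof.* By (13) and Lemma 5, $\tilde Xg=O(\varepsilon)$ and $\psi(d)=\frac12g^Td=O(\varepsilon)$. Thus $\theta=O(\varepsilon)$ and $\rho_d=1+O(\varepsilon)$. By (15), (17) and Lemma 5,

$$-d_i/x_i=1+r_i/g_i=1+O(\varepsilon)\quad(i\in\mathcal A),\qquad d_i/x_i=O(\varepsilon)\quad(i\in\mathcal F).$$

So $\beta(d)=1+O(\varepsilon)$ if $\mathcal A\ne\emptyset$, and $\beta(d)\to\infty$ otherwise. Under either hypothesis of the theorem, (7) gives $\alpha_d=1+O(\varepsilon)$.

Because $d$ minimizes $\psi$ on the null space of $A$ and $\gamma<1$,

$$\psi(\alpha_dd)=\alpha_d(2-\alpha_d)\psi(d)\le\gamma\psi(d)\le\gamma\psi(\alpha_ee).$$

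Hence (8) selects $s=\alpha_dd$, and

$$x^{k+1}-x^*=(x+d-x^*)+(\alpha_d-1)d=O(\varepsilon^2).$$

Lemma 5 also gives $w^{k+1}-w^*=O(\varepsilon_{k+1})$. □

By (18), eventually $\varepsilon_k\le\varepsilon_{k-1}$. The left side of (18) is therefore $O(\varepsilon_{k-1}\varepsilon_k)$, which yields both inequalities of [7, Theorem 9].

## 5. Interior limits and an example

The proof of [7, Lemma 11] deduces $\alpha_d\to1$ from the behavior of the active components, and so tacitly assumes that there is one. If there is none, nothing shortens the step and the iteration overshoots.

**Theorem 3.** *Assume (A1)–(A3) and $\tau_\alpha>1$. If either algorithm generates an infinite sequence with limit $x^*>0$, then $\liminf\varepsilon_{k+1}/\varepsilon_k>0$. In particular, the rate is neither superlinear nor 2-step quadratic.*

*Proof.* Here $g^*=0$. Also $a:=x-x^*\ne0$, since $x=x^*$ would give $\theta=0$.

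Let $p\in\{d,e\}$ be the selected direction. A step length below $\tau_\alpha$ would give $|s_i|\ge\tau_\rho x_i$ for some $i$, which is impossible for large $k$. So $p=s/\tau_\alpha\to0$, and the norm constraint is eventually inactive at $p$. The derivative of $\psi(tp)$ therefore vanishes at $t=1$. Since $g^Ts=a^THs$ by (16), this reads

$$\tau_\alpha\,a^THs+s^T(H+V^{-1}|G|)s=0,\qquad\text{where }V^{-1}|G|\to0.$$

If $\varepsilon_{k+1}/\varepsilon_k\to0$ along a subsequence, then $s=-a+o(\varepsilon)$ there, so $(1-\tau_\alpha)\,a^THa=o(\varepsilon^2)$. This contradicts Lemma 4, because $a\in\mathcal N(x^*)$ and $\|a\|=\varepsilon$. □

**Example.** Minimize $\frac12x_1^2-x_1$ subject to $x_2=1$ and $x\ge0$. We have $AXA^T=1$ and $g=(x_1-1,0)^T$. The complementary points are $(0,1)$ and the strong local minimizer $(1,1)$, and (A1)–(A3) hold. For small $\xi=x_1-1\ne0$, the directions $d$ and $e$ coincide, both step lengths equal $\tau_\alpha$, and

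$$\xi^{k+1}=\left(1-\frac{\tau_\alpha}{1+|\xi^k|/v_1^k}\right)\xi^k.$$

If $\tau_\alpha\in(1,2)$ and $\xi^0\ne0$ is small enough, the iteration is infinite and $|\xi^{k+1}/\xi^k|\to\tau_\alpha-1$. For the value $\tau_\alpha=1.9$ used in [7], convergence is linear with ratio $0.9$.

## 6. Concluding remarks

Two hypotheses used in [7] are unnecessary under (A1)–(A3). Continuity of a null-space basis is never invoked, and second-order sufficiency at the limit, assumed there as (A4), follows from Theorem 1. The rate statement needs one correction, since it fails for interior limits when $\tau_\alpha>1$. Taking $\tau_\alpha=1$ removes the exception and gives Q-quadratic convergence for every problem satisfying (A1)–(A3).
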